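# An Exact Algorithm and a Sharp Threshold for the Metric Labeling Problem under Exponential Noise

Claude

*Autonomous unpublished manuscript*

We study the metric labeling problem when an adversary chooses the instance and an independent exponential variable of mean $1/\gamma$ is then subtracted from each assignment cost. Let the label distances be at most 1, and let $\Delta$ be the largest total separation weight at an object. For fixed $\varepsilon>0$, if $\gamma\Delta\le1-\varepsilon$, we find an optimum labeling in polynomial time, with high probability over the noise. The graph, the individual weights, the metric and the number of labels are arbitrary. If $\gamma\Delta$ may reach $1+\varepsilon$, this is impossible unless NP = RP, even for the uniform metric on three labels. The algorithm also handles separation costs of higher arity and certain dependent noise. For every efficiently samplable log-concave noise, we locate the threshold for general metrics within a factor of 2. The analysis rests on a comparison with independent bond percolation that does not involve the number of labels.

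Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems; G.3 [**Probability and Statistics**]

Additional Key Words and Phrases: Graph labeling, smoothed analysis, percolation

## 1. INTRODUCTION

An instance of the *Metric Labeling Problem (MLP)* has a set $P$ of $n$ objects, a set $L$ of $m\ge2$ labels, assignment costs $c(v,l)$, symmetric weights $w(u,v)\ge0$, and a metric $d$ on $L$. The goal is a labeling $\phi:P\to L$ that minimizes

$$\sum_{v\in P}c(v,\phi(v))+\sum_{\{u,v\}\subseteq P}w(u,v)\,d(\phi(u),\phi(v)).$$

In the *Uniform* problem (UMLP), distinct labels are at distance 1. We always scale so that $d\le1$, and we write $\Delta=\max_u\sum_{v\ne u}w(u,v)$. Assignment costs may be negative, since adding a constant to all costs of one object does not change the optimum labeling.

The UMLP is NP-hard for three labels [Dahlhaus et al. 1994]. Kleinberg and Tardos [2002] gave a 2-approximation, and no smaller constant is possible under the Unique Games Conjecture [Manokaran et al. 2008].

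Bracht et al. [2005] designed a fast greedy algorithm and tested it on random instances. Most of these were easy. When the separation costs were scaled up, however, the greedy error and the linear programming time both peaked at one value of the scale. They concluded that the ratio between the two kinds of cost is an important feature of hard instances. We ask whether such a ratio can determine the complexity of the problem when only the assignment costs are random and everything else is chosen by an adversary.

This is a question of smoothed analysis [Spielman and Teng 2004]. The results of Beier and Vöcking [2006] indicate that very weak noise does not help with strongly NP-hard problems, so the issue is how much noise is needed.

The closest earlier work is that of Gamarnik et al. [2014]. They used correlation decay to obtain additive approximation schemes for two labels on graphs of bounded degree, with random vertex and edge costs. For uniform costs, they need vertex noise of the order of the squared degree times the range of an edge cost. For independent sets with exponential weights, they gave an approximation scheme for degree three and a hardness result for large degree. Helmuth et al. [2021] approximated the partition function of two-label models whose random fields are large in terms of the degree. Lang et al. [2018; 2021] showed that linear programming solves stable instances of the UMLP, and approximately recovers their solutions after noise is added. None of these works locates a threshold.

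In this paper, we find the threshold for exponential noise. Let $c(v,l)=c_0(v,l)-\xi(v,l)$, where $c_0$ is arbitrary and the $\xi(v,l)$ are independent exponential variables of mean $1/\gamma$. Write $|I|$ for the size of the instance.

- If $\gamma\Delta\le1-\varepsilon$, a deterministic algorithm finds the optimum with probability at least $1-\delta$ in time $(n/\delta)^{O(1/\varepsilon^2)}|I|^{O(1)}$ (Theorem 10).
- If $\gamma\Delta$ may be $1+\varepsilon$, then, unless NP = RP, no polynomial algorithm even comes within $\eta n$ of the optimum with probability $1/2$, for some constant $\eta>0$. This holds for the UMLP with three labels and bounded degree (Theorem 13).

The first result allows any number of labels, unbounded degrees, and any mixture of heavy and light edges. It holds for all noise with hazard rate at most $\gamma$. For any efficiently samplable log-concave noise whose hazard rate has supremum $\gamma$, the threshold for the MLP lies between $\Delta=1/\gamma$ and $\Delta=2/\gamma$ (Corollary 14). In particular, it is zero for Gaussian and uniform noise when the number of labels is unrestricted. The picture is analogous to that of Weitz [2006] and Sly [2010] for counting independent sets.

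There are two main steps. First, when one object is added, the set of objects whose optimum label changes is dominated by a cluster of *bond* percolation. The usual disagreement percolation [van den Berg and Maes 1994; Camia et al. 2018] compares with *site* percolation, which here would lose a factor of the degree. Second, we must find this set. It has size $O(\log n)$, but there may be $n^{\Theta(\log n)}$ connected sets of that size. An inequality for recursive minimum cuts reduces the search to polynomially many.

Section 2 proves the percolation theorem. Section 3 gives the algorithm and its analysis. Section 4 shows that the threshold is sharp and treats other noise distributions. Section 5 has concluding remarks.

## 2. A PERCOLATION ANALYSIS OF OPTIMUM LABELINGS

We work with more general separation costs, given as a sum of fixed *terms*. A term $\theta$ depends on the labels of a set $P_\theta$ of at least two objects, takes values in $[0,w_\theta]$, and can be evaluated in polynomial time. For $u\ne v$, let $w(u,v)$ be the sum of $w_\theta$ over the terms containing both objects. Define $\Delta$ as before, and let $w(A,B)=\sum_{u\in A,v\in B}w(u,v)$ for disjoint $A$ and $B$. The MLP is the case of one term per pair.

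For $Q\subseteq P$, let $val_Q(\phi)$ be the assignment cost of $\phi$ on $Q$ plus the terms with $P_\theta\subseteq Q$.

Call a real random variable $X$ *$\gamma$-smooth* if

$$\Pr(X\le x-t)\ge e^{-\gamma t}\Pr(X\le x)\qquad\text{for all }x\text{ and all }t\ge0. \tag{1}$$

The assignment costs are *$\gamma$-smooth* if each of them is $\gamma$-smooth conditionally on all the others. This holds for $c=c_0-\xi$ when the $\xi(v,l)$ are independent and have hazard rate $f(x)/\Pr(\xi>x)$ at most $\gamma$, where $f$ is the density. Examples are the exponential, Laplace, logistic and Gumbel laws of scale $1/\gamma$.

In Sections 2 and 3 the costs are $\gamma$-smooth. We rescale so that $\gamma=1$, except in the statements of Theorems 9 and 10.

FACT 1. *Let $X$ be 1-smooth.*

(a) *Conditionally on $X\le T$, for any $T\in(-\infty,\infty]$, the variable $X$ has density at most 1.*

(b) *If $y\ge0$ is nonincreasing and $t\ge0$, then $\mathbb E\,y(X+t)\ge e^{-t}\,\mathbb E\,y(X)$.*

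PROOF. For $x\le T$, inequality (1) gives $\Pr(x-t<X\le x)\le t\Pr(X\le T)$, which proves (a). For indicators of half-lines, (b) is (1). The general case follows by integrating over the level sets of $y$. □

By (a), each $val_Q$ almost surely has a unique minimizer, and no two assignment costs are equal. Part (b) is the shifting argument for exponential noise used by Kalai and Vempala [2005] and Miller et al. [2013].

Let $Q\subseteq P$ and $b\in\mathbb R_{\ge0}^Q$. We think of $b_v$ as a bound on outside influence at $v$. A set $S\subseteq Q$ is a *shield* of $(Q,b)$ if there is a labeling $\sigma$ of $Q\setminus S$, called its *anchor*, such that every other labeling $\phi$ of $Q\setminus S$ satisfies

$$val_{Q\setminus S}(\phi)-val_{Q\setminus S}(\sigma)>\sum_{v:\,\phi(v)\ne\sigma(v)}\bigl(b_v+w(v,S)\bigr). \tag{2}$$

The set $Q$ is always a shield. An anchor is a partial optimality certificate, in the spirit of Kovtun [2003].

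LEMMA 2. *Let $S$ be a shield of $(Q,b)$ with anchor $\sigma$, and let $S_0\subseteq S$. Let $h$ be a function of the labelings of $Q\setminus S_0$ that changes by at most $b_v+w(v,S_0)$ when the label of a single object $v$ changes. Then every minimizer of $val_{Q\setminus S_0}+h$ agrees with $\sigma$ on $Q\setminus S$.*

*Moreover, the anchor of any shield contained in $S$ extends $\sigma$, and the intersection of two shields is a shield.*

PROOF. Suppose that a minimizer differs from $\sigma$ on a nonempty set $A\subseteq Q\setminus S$. Give the objects of $A$ their labels under $\sigma$. By (2), $val_{Q\setminus S}$ falls by more than $\sum_{v\in A}(b_v+w(v,S))$. The remaining terms rise by at most $w(A,S\setminus S_0)$, and $h$ rises by at most $\sum_{v\in A}(b_v+w(v,S_0))$. The total falls, a contradiction.

Taking $h=0$ gives the claim about anchors. Now let $S'$ be another shield and $S_0=S\cap S'$. For every admissible $h$, a minimizer agrees with both anchors. It is therefore one fixed labeling $\sigma_0$ of $Q\setminus S_0$. The choice

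$$h(\phi)=-\sum_{v:\,\phi(v)\ne\sigma_0(v)}\bigl(b_v+w(v,S_0)\bigr)$$

gives (2) for $S_0$. □

Thus there is a least shield, which we denote by $U(Q,b)$.

We compare it with the following random set. Make each $v\in Q$ a *seed* with probability $1-e^{-b_v}$. Make each pair $\{u,v\}\subseteq Q$ *open* with probability $1-e^{-w(u,v)}$. All choices are independent. Let $C(Q,b)$ consist of the seeds and the objects joined to them by open paths.

THEOREM 3. *For every nondecreasing function $g$ on the subsets of $Q$,*

$$\mathbb E\,g(U(Q,b))\le\mathbb E\,g(C(Q,b)).$$

PROOF. We use induction on $|Q|$, and then on the number of nonzero entries of $b$. If $b=0$, both sets are almost surely empty, because the optimum is unique.

Otherwise choose $u$ with $t=b_u>0$. Let $b^0$ be $b$ with this entry set to zero, and let $b^+_v=b_v+w(u,v)$ for $v\ne u$. Put

$$U=U(Q,b),\qquad U^0=U(Q,b^0),\qquad U^+=\{u\}\cup U(Q\setminus\{u\},b^+).$$

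For a set $S$ containing $u$, condition (2) is the same for $b$ and for $b^0$. It says that $S\setminus\{u\}$ is a shield of $(Q\setminus\{u\},b^+)$. Hence $U$ and $U^0$ are subsets of $U^+$, and each equals $U^+$ whenever it contains $u$. Also, $U^+$ is a function of the costs of the objects other than $u$.

For a label $a$, let $Y_a=g(U^+)-g(U)$ if $u\notin U$ and the anchor of $U$ gives $u$ the label $a$. Let $Y_a=0$ otherwise. Define $Y^0_a$ in the same way from $U^0$. These variables are nonnegative, and

$$g(U^+)-g(U)=\sum_aY_a,\qquad g(U^+)-g(U^0)=\sum_aY^0_a.$$

Fix $a$ and all costs except $x=c(u,a)$. We claim that

$$Y^0_a(x)\text{ is nonincreasing in }x,\qquad Y_a(x)\ge Y^0_a(x+t). \tag{3}$$

Suppose that, at the value $x'$, the shield $S=U^0$ omits $u$ and its anchor gives $u$ the label $a$. Lowering $c(u,a)$ by $r\ge0$ adds $r$ to the left side of (2) for the labelings with $\phi(u)\ne a$. Replacing $b^0$ by $b$ adds $t$ to the right side for exactly the same labelings. The other inequalities do not change.

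So $S$, with the same anchor, is a shield of $(Q,b^0)$ at $x'-r$ and a shield of $(Q,b)$ at $x'-t$. In both cases the least shield lies inside $S$, and by Lemma 2 its anchor gives $u$ the label $a$. This proves (3).

Fact 1(b) now gives $\mathbb EY_a\ge e^{-t}\,\mathbb EY_a^0$. Summing over $a$, we obtain

$$\mathbb E\,g(U)\le e^{-t}\,\mathbb E\,g(U^0)+(1-e^{-t})\,\mathbb E\,g(U^+). \tag{4}$$

The percolation sets satisfy (4) with equality. Indeed, $u$ is not a seed with probability $e^{-t}$. If it is a seed, then each $v\ne u$ is a seed or has an open pair to $u$ with probability $1-e^{-b^+_v}$, independently. The induction hypothesis, applied to both expectations on the right of (4), completes the proof. □

Let $C_u$ be the set of objects joined to $u$ by open paths in $P$, including $u$.

COROLLARY 4. *Fix $Q$ and $u\notin Q$. Let $\sigma$ and $\tau$ minimize $val_Q$ and $val_{Q\cup\{u\}}$, respectively, and put*

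$$D=\{u\}\cup\{v\in Q:\tau(v)\ne\sigma(v)\}.$$

*Then $\Pr(|D|>s)\le\Pr(|C_u|>s)$ for every integer $s\ge1$. If $\Delta\le1-\varepsilon$, this is at most $e^{-\varepsilon^2s/2}$.*

PROOF. Let $b_v=w(u,v)$. Apply Lemma 2 with $S_0=\emptyset$, taking for $h$ the sum of the terms inside $Q\cup\{u\}$ that contain $u$, with $u$ labeled $\tau(u)$. It gives $D\setminus\{u\}\subseteq U(Q,b)$. The set $\{u\}\cup C(Q,b)$ has the law of the cluster of $u$ in $Q\cup\{u\}$, so Theorem 3 gives the first claim.

A Bernoulli variable of mean $1-e^{-w}$ is dominated by a Poisson variable of mean $w$. Hence $|C_u|$ is dominated by the total size of a branching process with Poisson offspring of mean $\lambda=1-\varepsilon$. This size exceeds $s$ only if the first $s$ individuals have at least $s$ children in total. By the Chernoff bound, that has probability at most $(\lambda e^{1-\lambda})^s\le e^{-\varepsilon^2s/2}$. □

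## 3. AN EXACT ALGORITHM FOR THE PERTURBED LABELING PROBLEM

The algorithm inserts the objects one at a time and repairs the optimum after each insertion. It builds candidates for the set $D$ by merging smaller candidates.

For $R\subseteq P$ with $|R|\ge2$, let $\mu(R)$ be the minimum of $w(A,B)$ over the partitions of $R$ into two nonempty sets. The two sets of the lexicographically first minimizing partition are the *children* of $R$. We call $R$ *connected* if $|R|=1$ or $\mu(R)>0$.

Splitting $R$ recursively gives a binary tree. We denote by $\mathcal T(R)$ its $|R|-1$ nonsingleton sets. These notions depend only on the weights.

If $X$ has children $A$ and $B$, with $|A|\ge2$, then

$$\mu(A)\ge\mu(X)/2. \tag{5}$$

To see this, split $A$ into $A_1$ and $A_2$, and add the two inequalities $w(A_1,A_2)+w(A_i,B)\ge\mu(X)=w(A,B)$. In particular, children of connected sets are connected.

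Suppose that $\sigma$ labels $Q$ and that $u$ is the next object. We use the following notation.

- The *lists* are $\Lambda_u=L$ and, for $v\in Q$,
$$\Lambda_v=\Bigl\{l\ne\sigma(v):\ c(v,l)\le\Delta+\min_{l'\ne\sigma(v)}c(v,l')\Bigr\}.$$
- A *move* on $R$ gives each $v\in R$ a label from $\Lambda_v$ and agrees with $\sigma$ on $Q\setminus R$.
- For $A\subseteq Q$, $loss(A)$ is the minimum of $val_Q(\phi)-val_Q(\sigma)$ over the moves $\phi$ on $A$. If $u\in A$, then $loss(A)=\infty$.
- For a connected $X\subseteq Q\cup\{u\}$ with children $A$ and $B$, $j(X)$ is the least integer $j\ge0$ with
$$\min\{loss(A),loss(B)\}\le2^{j+1}\mu(X).$$
- For a connected $R$, $rank(R)=\sum_{X\in\mathcal T(R)}j(X)$.

The algorithm is shown in Figure 1.

> ALGORITHM INSERT$(I,s)$
>
> *Input:* An instance $I$ and an integer $s\ge1$.
> *Output:* A labeling of $P$.
>
> **1.** $Q\leftarrow\emptyset$; let $\sigma$ be the empty labeling.
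> **2.** For each $u\in P$, in a fixed order, do
> **3.** &emsp; $\mathcal F\leftarrow\{\{v\}:v\in Q\cup\{u\}\}$.
> **4.** &emsp; For $r\leftarrow2$ to $s$, and all disjoint $A,B\in\mathcal F$ with $|A|+|B|=r$, do
> **5.** &emsp;&emsp; add $A\cup B$ to $\mathcal F$ if it is connected, has children $A,B$, and has rank at most $7s$.
> **6.** &emsp; $\sigma\leftarrow$ a move of least $val_{Q\cup\{u\}}$ among the moves on sets $R\in\mathcal F$ with $u\in R$.
> **7.** &emsp; $Q\leftarrow Q\cup\{u\}$.
> **8.** Return $\sigma$.

Fig. 1. Insertion algorithm for the labeling problem.

The rank of a child is at most that of its parent. Therefore, at Step 6, $\mathcal F$ consists exactly of the connected subsets of $Q\cup\{u\}$ of size at most $s$ and rank at most $7s$.

### 3.1 Two Inequalities for Recursive Minimum Cuts

We will see that a subset $A$ of $D\setminus\{u\}$ has loss at most $2w(A,D\setminus A)$. The algorithm does not know $D$, so it compares this loss with the weight from $A$ to its sibling. A single ratio between these two weights can be large. The next lemma shows that their geometric mean is bounded.

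LEMMA 5. *Let $D$ be connected and $u\in D$. For $X\in\mathcal T(D)$, let $\beta(X)$ be the minimum of $w(A,D\setminus A)$ over the children $A$ of $X$ that do not contain $u$. Then $\beta(X)\ge\mu(X)$, and*

$$\sum_{X\in\mathcal T(D)}\ln\frac{\beta(X)}{\mu(X)}\le4(|D|-1).$$

PROOF. The first claim holds because the sibling of $A$ lies in $D\setminus A$.

Fix $y>0$. Call $X\in\mathcal T(D)$ *low* if $\mu(X)\le y$, and *bad* if $\mu(X)\le y<\beta(X)$. Consider a component of the forest that the low sets induce in the tree, and let $W$ be the sum of $\mu$ over it. We show that it has at most $4W/y$ bad sets.

Let $Z$ be its top set, and suppose that it has $k$ sets. Their splits divide $Z$ into $k+1$ parts. Call $w(F,Z\setminus F)$ the *boundary* of a part $F$. The boundaries add up to $2W$.

If $Z\ne D$, the parent of $Z$ is not low, so $\mu(Z)>y/2$ by (5). Every boundary is at least $\mu(Z)$. Hence $k<4W/y$.

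If $Z=D$, consider the tree formed by the sets of the component and the parts. Call a set of this tree *heavy* if it contains $u$, or if the boundaries of the parts inside it add up to more than $y$. The heavy sets form a subtree containing the root, and both children of a bad set are heavy. The number of sets with two heavy children is one less than the number of minimal heavy sets. The latter are disjoint, and at most one contains $u$. So there are at most $2W/y$ bad sets.

Summing over the components and integrating, we obtain

$$\sum_X\ln\frac{\beta(X)}{\mu(X)}=\int_0^\infty\#\{X:\mu(X)\le y<\beta(X)\}\,\frac{dy}{y}\le4\sum_X\int_{\mu(X)}^\infty\frac{\mu(X)}{y^2}\,dy=4(|D|-1).\qquad\square$$

LEMMA 6. *For every $r\ge1$,*

$$\sum_{R\text{ connected},\ |R|=r}\ \ \prod_{X\in\mathcal T(R)}\mu(X)\le n(4\Delta)^{r-1}.$$

PROOF. Expand the product by choosing one pair across each split. The chosen pairs form a spanning tree of $R$, and different choices give different trees. So the sum is at most the sum, over all trees on $r$ objects, of the product of their weights.

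Each such tree is an image of one of at most $4^{r-1}$ rooted plane trees. For a fixed plane tree, summing over the images of its vertices from the leaves to the root gives at most $n\Delta^{r-1}$. □

### 3.2 Analysis of the Algorithm

In the next two lemmas, $Q$ and $u$ are fixed, and $\sigma$, $\tau$ and $D$ are as in Corollary 4. The lists and the family $\mathcal F$ are defined from this optimum $\sigma$.

LEMMA 7. *Almost surely, if $|D|\le s$, then $D\in\mathcal F$ and $\tau$ is a move on $D$.*

PROOF. Changing one label changes the separation cost by at most $\Delta$. Since $\tau$ is optimal, $c(v,\tau(v))\le\Delta+\min_lc(v,l)$ for every $v$. So $\tau$ is a move on $D$.

Let $A$ be a nonempty subset of $D\setminus\{u\}$. Obtain $\sigma'$ and $\tau'$ from $\sigma$ and $\tau$ by exchanging their labels on $A$. Compare the two differences

$$val_Q(\sigma')-val_Q(\sigma)>0\qquad\text{and}\qquad val_{Q\cup\{u\}}(\tau)-val_{Q\cup\{u\}}(\tau')\le0.$$

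The assignment costs contribute equally to both. So does every term that does not meet both $A$ and $D\setminus A$. The contributions of any other term $\theta$ differ by at most $2w_\theta$. Hence

$$0<loss(A)\le val_Q(\sigma')-val_Q(\sigma)\le2w(A,D\setminus A).$$

It follows that $D$ is connected and that $j(X)\le1+\log_2(\beta(X)/\mu(X))$ for each $X\in\mathcal T(D)$. By Lemma 5, $rank(D)\le(1+4\log_2e)(|D|-1)\le7s$. □

LEMMA 8. *Let $Z=\sum_{R\in\mathcal F}\prod_{v\in R\setminus\{u\}}|\Lambda_v|$. If $\Delta\le\lambda$, then $\mathbb EZ\le nK^s$, where $K$ depends only on $\lambda$.*

PROOF. Condition on $\sigma$ and on all costs other than the numbers $x_v=c(v,\sigma(v))$, $v\in Q$. This fixes the lists. For $A\subseteq Q$, $loss(A)$ is now a constant minus $\sum_{v\in A}x_v$, and it is nonnegative.

Given all costs except $x_v$, the event that $\sigma$ is optimal has the form $x_v\le T$. By Fact 1(a), the conditional density of $x_v$ is at most 1. Put $\kappa(z)=\min\{1,z^{-2}\}$ and $\kappa(\infty)=0$. For $v\in A\subseteq Q$ and $\mu>0$, integrating over $x_v$ alone gives

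$$\mathbb E_{x_v}\,\kappa\!\left(\frac{loss(A)}{2\mu}\right)\le\int_0^\infty\kappa\!\left(\frac z{2\mu}\right)dz=4\mu. \tag{6}$$

Fix a connected $R\subseteq Q\cup\{u\}$ of size $r\le s$. The definition of $j$ gives

$$4^{-rank(R)}\le\prod_{X\in\mathcal T(R)}\ \sum_{A\text{ child of }X}\kappa\!\left(\frac{loss(A)}{2\mu(X)}\right).$$

Expand the right side into $2^{r-1}$ products, each of which chooses one child of every $X$. A product vanishes if a chosen child contains $u$.

In any other product, each chosen set $A$ has an object $v_A$ that lies in no smaller chosen set. To find it, descend from $A$, always to the child that was not chosen. Apply (6) to the variables $x_{v_A}$ in order of decreasing $|A|$. At each application, no other remaining factor involves that variable. So each product has expectation at most $\prod_X4\mu(X)$. By Markov's inequality, under our conditioning,

$$\Pr(R\in\mathcal F)\le4^{7s}\,8^{r-1}\prod_{X\in\mathcal T(R)}\mu(X). \tag{7}$$

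Now remove the conditioning. For an object $v$, let $T_l$ be the second smallest of its costs for labels other than $l$, with $T_l=\infty$ if $m=2$. Let $N_v$ count the labels with $c(v,l)\le T_l+\Delta$. For $v\in Q$ we have $\min_{l'\ne\sigma(v)}c(v,l')\le T_l$, and so $|\Lambda_v|\le N_v$.

The number $N_v$ is a function of the costs of $v$. Conditionally on the costs of the other objects, (1) gives

$$\mathbb EN_v\le e^\Delta\sum_l\Pr\bigl(c(v,l)\le T_l\bigr)=2e^\Delta.$$

Hence $\mathbb E\prod_{v\in R\setminus\{u\}}N_v\le(2e^\Delta)^r$. The bound (7) is deterministic, so Lemma 6 gives

$$\mathbb EZ\le n\,4^{7s}\sum_{r=1}^s(2e^\lambda)^r(32\lambda)^{r-1}\le nK^s.\qquad\square$$

We now restore $\gamma$. A pair is open with probability $1-e^{-\gamma w(u,v)}$.

THEOREM 9. *Suppose that the costs are $\gamma$-smooth and $\gamma\Delta\le\lambda$. Let $s\ge1$ and $0<\delta<1$. With probability at least*

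$$1-\delta-\sum_{u\in P}\Pr(|C_u|>s),$$

*algorithm* INSERT *returns the optimum labeling within $\delta^{-2}K_1^s|I|^{O(1)}$ operations, where $K_1$ depends only on $\lambda$.*

PROOF. For each of the $n$ insertions, define $D$ and $Z$ from the true optima. By Corollary 4, Lemma 8 and Markov's inequality, with the stated probability every insertion has $|D|\le s$ and $Z\le n^2K^s/\delta$.

On this event, Lemma 7 shows by induction that the algorithm always holds the true optimum. An insertion needs losses only for members of $\mathcal F$, so it evaluates at most $mZ$ moves. It examines at most $|\mathcal F|^2\le Z^2$ pairs, each in time $2^s|I|^{O(1)}$. □

THEOREM 10. *Let $0<\varepsilon,\delta\le1/2$. If the costs are $\gamma$-smooth and $\gamma\Delta\le1-\varepsilon$, then a deterministic algorithm with running time $(n/\delta)^{O(1/\varepsilon^2)}|I|^{O(1)}$ finds the optimum labeling with probability at least $1-\delta$ over the costs.*

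PROOF. Apply Theorem 9 with $\delta/2$ and $s=\lceil2\varepsilon^{-2}\ln(2n/\delta)\rceil$, using the tail bound of Corollary 4. Stop the algorithm if it exceeds the time bound. □

Exact real arithmetic is not needed when the terms and weights are rational. Every test made by the algorithm compares an integer combination of the costs with a rational number, and there are at most $2^{|I|^{O(1)}}$ possible tests. Each nonconstant combination has density at most $\gamma$. Reading $|I|^{O(1)}+\log_2(1/\delta)$ fractional bits of each $\gamma c(v,l)$ therefore decides all tests correctly, except with probability $\delta$.

On particular graphs, Theorem 9 goes past $\gamma\Delta=1$. Fix $\gamma w_0$ and suppose that all weights are at most $w_0$. In each of the following cases the cluster size has an exponential tail, so the running time is polynomial in $|I|$ and $1/\delta$.

- The degrees are at most a constant $k$, and $(k-1)(1-e^{-\gamma w_0})<1$. The clusters are then dominated by a subcritical branching process.
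- The objects are pixels of the square grid, and $\gamma w_0<\ln2$. The critical probability of this grid is $1/2$, and below it the cluster size has an exponential tail [Grimmett 1999].

## 4. THE THRESHOLD IS SHARP

In this section, $c=c_0-\xi$, where the $\xi(v,l)$ are independent with a fixed bounded density $f$ of finite mean. Let $\rho=\int f^2$, and fix $\Delta_0>1/(2\rho)$. As in Sly [2010], we reduce from Max Cut using gadgets with two phases. Our gadget is the mean-field Ising model in a random field.

There is an $\alpha>0$ such that it is NP-hard to estimate the maximum cut $mc(H)$ of a cubic graph $H$ on $h$ vertices within $\alpha h$ [Berman and Karpinski 1999]. After discarding components equal to $K_4$, we can find a proper coloring $\chi:V(H)\to\mathbb Z_3$ in polynomial time, by Brooks' theorem [Lovász 1975]. Orient each edge as $i\to j$, where $\chi(j)=\chi(i)+1$.

Fix a rational $\lambda$ with $1/(2\rho)<\lambda<\Delta_0$. The instance depends on a rational $0<\nu\le(\Delta_0-\lambda)/3$ and on integers $N$ and $M$, all independent of $H$.

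- The label set is $\mathbb Z_3$, with the uniform metric. Each vertex $i$ has a group of $N$ objects.
- A pair inside a group has weight $\lambda/N$. A pair from adjacent groups has weight $\nu/N$. Other weights are zero.
- In group $i$, the *first* label $\chi(i)$ has $c_0=0$. The *second* label $\chi(i)+1$ has $c_0=\nu(\mathrm{outdeg}(i)-\mathrm{indeg}(i))/2$. The *third* label has $c_0=M$.

There are $n=hN$ objects, the degrees are less than $4N$, and $\Delta\le\Delta_0$.

Let $\zeta$ be the difference of two independent noise variables, and let $q(t)$ be its upper $t$-quantile. For $x\in[-1,1]$, and for vectors $\mathbf x\in[-1,1]^h$, define

$$\psi(x)=\frac\lambda4(1-x^2)-\mathbb E\xi-\int_0^{(1+x)/2}q(t)\,dt,\qquad\Phi(\mathbf x)=\sum_i\psi(x_i)+\frac\nu4\sum_{i\to j}(3+x_ix_j).$$

LEMMA 11. *The optimum value satisfies $|\mathrm{OPT}/N-\min\Phi|\le\sum_iZ_i$, where the $Z_i\ge0$ are independent and identically distributed. Their law does not depend on $H$, and their mean tends to zero as $N,M\to\infty$.*

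PROOF. First forbid the third labels. Suppose that a fraction $p_i=(1+x_i)/2$ of group $i$ takes its second label. The separation cost inside this group is $N\lambda(1-x_i^2)/4$.

For an edge $i\to j$, the only common label is the second of $i$, which is the first of $j$. The separation cost between these groups is therefore

$$N\nu\bigl(1-p_i(1-p_j)\bigr)=\frac{N\nu}4(3-x_i+x_j+x_ix_j).$$

Summed over the instance, the costs $c_0$ cancel the linear terms exactly.

Given $p_i$, it is best to give the second label to the objects whose noise favors it most. The total noise collected by the group is then $N(\bar\xi+\int_0^{p_i}q_N)$. Here $\bar\xi$ is the average noise on the first label, and $q_N$ is the empirical version of $q$. Replacing these by $\mathbb E\xi$ and $q$ causes an error per object of at most

$$|\bar\xi-\mathbb E\xi|+\int_0^1|q_N-q|,$$

uniformly in $p_i$. The first term tends to zero in mean by the law of large numbers. The second is the $L^1$ distance between the empirical and true distribution functions of $\zeta$. It tends to zero in mean by dominated convergence, since $\mathbb E|\zeta|<\infty$.

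The $x_i$ lie on a grid of spacing $2/N$. By uniform continuity, this restriction changes $\min\Phi$ by $o(1)$ per group.

Finally, moving an object from its third label to its first raises the cost by at most $(\xi_{\rm third}-\xi_{\rm first}+\Delta_0-M)^+$. The mean of this quantity tends to zero as $M\to\infty$. Let $Z_i$ be the sum of these three error bounds for group $i$, with the last one averaged over the group. □

LEMMA 12. *The function $\psi$ is even, and its largest minimizer $x_*$ is positive. Put*

$$\Phi_0=h\psi(x_*)+\frac\nu4\Bigl((3+x_*^2)|E(H)|-2x_*^2\,mc(H)\Bigr).$$

*For every $\varepsilon_0>0$ and all sufficiently small $\nu$, independently of $H$,*

$$\Phi_0-\nu\varepsilon_0h\le\min\Phi\le\Phi_0.$$

PROOF. The variable $\zeta$ is symmetric, so $\psi$ is even. Its density is continuous and equals $\rho$ at zero. Thus $q((1+x)/2)=-x/(2\rho)+o(x)$, and

$$\psi(x)=\psi(0)-\left(\frac\lambda4-\frac1{8\rho}\right)x^2+o(x^2).$$

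Since $\lambda>1/(2\rho)$, zero is not a minimizer, and so $x_*>0$. Setting $x_i=\pm x_*$ according to a maximum cut gives the upper bound.

For the lower bound, take any $\mathbf x$ and let $t_i=(|x_i|-x_*)^+$. Truncating all coordinates to $[-x_*,x_*]$ changes $\sum_{i\to j}x_ix_j$ by at most $3\sum_it_i$. This sum is affine in each coordinate, so its minimum over the smaller box is attained at a corner. Therefore

$$\Phi(\mathbf x)\ge\Phi_0+\sum_i\Bigl(\psi(x_i)-\psi(x_*)-\tfrac34\nu t_i\Bigr).$$

A summand with $t_i\le\varepsilon_0$ is at least $-\nu\varepsilon_0$. If $t_i>\varepsilon_0$, compactness bounds $\psi(x_i)-\psi(x_*)$ below by a positive constant. Such a summand is nonnegative for small $\nu$. □

Call $f$ *efficiently samplable* if it can be sampled to $k$ bits of precision, with statistical error $2^{-k}$, in time polynomial in $k$.

THEOREM 13. *Let $f$ be a bounded density of finite mean, and let $\Delta_0>1/(2\int f^2)$. There is an $\eta>0$ for which the following holds on instances of the UMLP with three labels, bounded degree, $\Delta\le\Delta_0$, and independent noise of density $f$.*

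(a) *It is NP-hard to estimate $\mathbb E\,\mathrm{OPT}$ within $\eta n$, given $c_0$ and $w$.*

(b) *Suppose that $f$ is efficiently samplable. Unless* NP = RP, *no polynomial algorithm finds a labeling of cost at most $\mathrm{OPT}+\eta n$ with probability at least $1/2$ for every such $c_0$ and $w$.*

*For exponential noise of mean $1/\gamma$, the condition is $\gamma\Delta_0>1$.*

PROOF. Let $\varepsilon_0=\alpha x_*^2/10$, choose $\nu$ by Lemma 12, and put $\eta=\nu\varepsilon_0$. Choose $N$ and $M$ so that $\mathbb EZ_i\le\eta$.

The number $\Phi_0$ is an affine function of $mc(H)$ with slope $-\nu x_*^2/2$. An estimate of $\Phi_0$ within $4\eta h$ therefore gives $mc(H)$ within $0.8\alpha h$. The remaining slack lets us use fixed rational approximations of $x_*$ and $\psi(x_*)$.

By Lemmas 11 and 12, an estimate as in (a), divided by $N$, is within $3\eta h$ of $\Phi_0$. This proves (a).

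For (b), sample the noise and run the algorithm. By the law of large numbers, $\sum_iZ_i\le2\eta h$ with probability tending to 1 as $h$ grows. On this event, the returned cost divided by $N$ is at least $\Phi_0-3\eta h$. If the algorithm succeeds, it is also at most $\Phi_0+4\eta h$. The minimum over three independent runs thus estimates $mc(H)$ within $\alpha h$ with probability at least $2/3$, for large $h$. This gives NP $\subseteq$ BPP, which implies NP = RP.

For exponential noise, $\int f^2=\gamma/2$. □

### 4.1 Other Noise Distributions

A log-concave density is bounded, has finite mean, and has a nondecreasing hazard rate. When the number of labels is unrestricted, the supremum of this rate determines the threshold up to a factor of 2.

COROLLARY 14. *Let the noise be independent with an efficiently samplable log-concave density, and let $\gamma\in(0,\infty]$ be the supremum of its hazard rate. Consider the MLP with $\Delta\le\Delta_0$, where $\Delta_0>0$ is fixed.*

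(a) *If $\gamma\Delta_0<1$, the optimum can be found with probability $1-\delta$ in time polynomial in $|I|$ and $1/\delta$.*

(b) *If $\gamma\Delta_0>2$, the conclusions of Theorem 13 hold for some fixed metric on a constant number of labels.*

*In particular, for Gaussian or uniform noise, case* (b) *holds for every $\Delta_0>0$.*

PROOF. Part (a) follows from Theorem 10.

For (b), replace each of the three labels by $k$ copies, at distance zero from one another. An object always prefers the cheapest copy. The effective noise is thus the maximum of $k$ samples, with density $f_k=kfF^{k-1}$, where $F$ is the distribution function. If $r$ is the hazard rate, then

$$\int f_k^2=\int_0^1r(F^{-1}(t))\,k^2(1-t)\,t^{2k-2}\,dt.$$

The measure $k^2(1-t)t^{2k-2}dt$ has mass tending to $1/4$ and concentrates at $t=1$. Hence $\liminf_k\int f_k^2\ge\gamma/4$, and Theorem 13 applies to $f_k$ for a large constant $k$.

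To obtain a metric, put the copies at a small constant distance $\eta'>0$. This changes the cost of every labeling by at most $\eta'\Delta_0n/2$, which is absorbed by halving $\eta$. □

## 5. CONCLUDING REMARKS

Under exponential noise, the ratio $\gamma\Delta$ separates the labeling problem into a polynomial regime and an NP-hard one, with the boundary at 1. The boundary is the same for the uniform metric on three labels as for arbitrary bounded terms on arbitrarily many labels.

The result has limits. The algorithm succeeds with high probability but does not certify its answer. Its exponent is large, and we make no claim about its practical speed. We do not treat the case $\gamma\Delta=1$, and we do not close the factor of 2 for general log-concave noise. Finally, the hard instances use adversarial costs $c_0$. The fully random instances of Bracht et al. [2005], which have uniform costs, are covered by neither Theorem 10 nor Theorem 13.
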